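\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{Jointly optimal training of model hierarchies for context-aware multi-fidelity Monte Carlo estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware multi-fidelity Monte Carlo methods divide a budget between training low-fidelity models and sampling them. Farca\c{s} et al.\ train a hierarchy one model at a time. Under convexity conditions on the accuracy and cost rates, they show that an upper bound of the mean-squared error has a unique minimizer in each step, and that this minimizer stays bounded as the budget grows. This work treats the joint problem, in which the exact error formula is minimized over the selection of the models, their order, their training sizes and their sample sizes. The rates need only be continuous and monotone. We prove that an optimum exists and that, for a prescribed order, it is unique for almost all cost constants. We give a necessary and sufficient condition for the training effort to stay bounded, together with the best possible bound, and we approximate the optimum to any accuracy at a cost independent of the budget. Joint training can gain an unbounded factor: already with two models and algebraic rates, it can reach a speedup $R$ over standard Monte Carlo where sequential training reaches only $O(\sqrt R\log R)$. Conversely, for large budgets the speedup of a hierarchy is at most twice the square of the best bi-fidelity speedup, and this is sharp up to the constant.
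\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-fidelity Monte Carlo (MFMC) estimators \cite{NW14,PWG16} use cheap low-fidelity models as control variates for an expensive high-fidelity model. Often the low-fidelity models have to be learned from high-fidelity evaluations. More training data then make a model more accurate, but they also make it more costly to evaluate and leave less of the budget for sampling. In a hierarchy these decisions are coupled, because the value of a model depends on the cost and the accuracy of its neighbors.

Peherstorfer \cite{Pe19} studied this trade-off for one low-fidelity model with algebraic rates. Farca\c{s}, Peherstorfer, Neckel, Jenko and Bungartz \cite{FPNJB} extended it to $k$ models and to more general rates, and theirs is the work closest to ours. Their context-aware MFMC (CA-MFMC) method chooses the training sizes sequentially, each one minimizing an upper bound of the mean-squared error (MSE) that carries a factor $k+1$. They prove that these univariate minimizers are unique and bounded independently of the budget, provided that the rates are twice differentiable and satisfy convexity and stationarity conditions. Their analysis does not say how far the resulting hierarchy is from the best one.

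In this work, we optimize the whole hierarchy at once, with the exact error formula as objective. Theorem~\ref{thm:main} gives existence, generic uniqueness and the sharp budget-independent bound on training for this problem. It needs neither convexity nor differentiability, and it covers integer training sizes and models that require no training. For a class of algebraic rates, uniqueness holds for all constants and every training size is monotone in the budget. Although the problem is not convex, it admits an approximation scheme. The jointly trained estimator never has a weaker error guarantee than the sequential one, and Theorem~\ref{thm:square} shows that it can square the speedup, up to logarithmic factors.

Several other works optimize parts of a multi-fidelity estimator. The work \cite{YFWG22} balances construction and sampling for a single polynomial chaos control variate, and \cite{Ko23} combines CA-MFMC with dimension reduction. For multilevel Monte Carlo, Haji-Ali et al.\ \cite{HNST16} optimize all mesh sizes jointly in a simplified variance model with algebraic rates and no construction costs. The bound in Proposition~\ref{prop:two} and the hierarchy in Proposition~\ref{prop:exponent} are counterparts of their objective and their non-geometric hierarchies. Selecting among given models is done by exhaustive search in \cite{PWG16} and by backtracking in \cite{Li26}, and dropping levels that do not pay for themselves is a familiar step in multilevel methods \cite{Gi15}. Pilot sampling \cite{XKKN22} and more general linear estimators \cite{GGEJ20,SU20} have been studied for given models; we stay within the class of MFMC estimators. From optimization we borrow the parametric form of a fractional program \cite{Di67}, lattice comparison arguments \cite{To78}, and rounding for constrained shortest paths \cite{Ha92}.

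Section~\ref{sec:prelim} recalls MFMC estimation and sequential training. Section~\ref{sec:joint} analyzes the joint problem. Section~\ref{sec:compare} compares joint with sequential training, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-fidelity Monte Carlo estimation with given models}
We wish to estimate the mean of a scalar high-fidelity output $f^{(0)}(\Theta)$ with variance $\sigma_0^2>0$ and evaluation cost $1$. Low-fidelity models $f^{(1)},\dots,f^{(\ell)}$ have variances $\sigma_i^2>0$ and correlation coefficients $\rho_i$ with $f^{(0)}$. Let $\hat E^{(i)}_m$ be the average of $f^{(i)}$ over the first $m$ members of a common sequence of independent copies of $\Theta$. For $0<m_0\le\dots\le m_\ell$, the MFMC estimator with optimal coefficients is
\[
\hat E=\hat E^{(0)}_{m_0}+\sum_{i=1}^{\ell}\frac{\rho_i\sigma_0}{\sigma_i}\Big(\hat E^{(i)}_{m_i}-\hat E^{(i)}_{m_{i-1}}\Big).
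\]
It is unbiased, and by \cite{PWG16} its error is
\begin{equation}\label{eq:mse}
\mathrm{MSE}[\hat E]=\sigma_0^2\bigg(\frac1{m_\ell}+\sum_{i=1}^{\ell}(1-\rho_i^2)\Big(\frac1{m_{i-1}}-\frac1{m_i}\Big)\bigg).
\end{equation}
As in \cite{FPNJB,Pe19,PWG16}, we use the optimal coefficients throughout and treat the sample sizes $m_i$ as real numbers; see \cite{GGJW22,Li26} for rounding. Standard Monte Carlo with budget $p$ has error $\sigma_0^2/p$. Accordingly, the \emph{speedup} of an estimator with budget $p$ is $\sigma_0^2/(p\,\mathrm{MSE})$.

\subsection{Sequential context-aware training}\label{sec:seq}
Suppose that there are $k$ types of low-fidelity models. When type $j$ is trained on $n$ high-fidelity evaluations, at cost $n$, it yields a model $f^{(j)}_n$ with
\begin{equation}\label{eq:rates}
1-\rho_j^2(n)\le A_j(n):=c_{a,j}r_{a,j}(n),\qquad
\text{evaluation cost}\le W_j(n):=c_{c,j}r_{c,j}(n),
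\end{equation}
where $c_{a,j},c_{c,j}>0$. For $j=1,\dots,k$, the method of \cite{FPNJB} chooses $n_j$ as the minimizer of
\begin{equation}\label{eq:seq}
n\mapsto\frac{\kappa_{j-1}+w_{j-1}A_j(n)+W_j(n)}{p_{j-1}-n},\qquad n\in[1,p_{j-1}-1].
\end{equation}
Here $p_{j-1}$ is the remaining budget, $w_{j-1}$ is the cost of the previous model with $w_0=1$, and $\kappa_{j-1}\ge0$ depends only on earlier steps. The models may be reordered afterwards.

Propositions 1--4 of \cite{FPNJB} concern monotone rates of class $C^2$. They state that the minimizer of \eqref{eq:seq} is unique if $w_{j-1}A_j''+W_j''>0$. They also state that it is bounded independently of $p$ if this inequality holds on $(0,\infty)$ and $w_{j-1}A_j+W_j$ has a stationary point. A strictly convex function with a stationary point tends to infinity, and $A_j$ decreases, so these conditions imply
\begin{equation}\label{eq:grow}
W_j(n)\to\infty\qquad\text{as }n\to\infty.
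\end{equation}

\section{Jointly optimal context-aware multi-fidelity estimation}\label{sec:joint}

We first formulate the joint problem and eliminate the sample sizes from it. We then prove the main theorem, refine it for algebraic rates, and turn to computation.

\subsection{Setup of the joint problem}

The following assumption is in force from now on.

\begin{assumption}\label{as}
For each $j$, the available training sizes form a nonempty closed set $D_j\subset[0,\infty)$. On $D_j$, the functions $A_j$ and $W_j$ in \eqref{eq:rates} are positive and continuous, $A_j$ is nonincreasing, and $W_j$ is nondecreasing.
\end{assumption}

For example, $D_j$ can be $[1,\infty)$, the positive integers, or the cardinalities of a family of sparse grids. A model that needs no training has $D_j=\{0\}$.

A \emph{design} $d$ consists of a \emph{list} $(j_1,\dots,j_\ell)$ of distinct types, $0\le\ell\le k$, and training sizes $n_i\in D_{j_i}$. We index its data by position in the list:
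\[
e_i=A_{j_i}(n_i),\quad w_i=W_{j_i}(n_i),\quad e_0=0,\quad w_0=1,\quad e_{\ell+1}=1,\quad \Delta_i=e_{i+1}-e_i,\quad N(d)=\sum_{i=1}^\ell n_i.
\]
Primes on these quantities refer to a second design $d'$. A \emph{subdesign} is obtained by deleting zero or more low-fidelity models, which does not increase $N$. We call $m=(m_0,\dots,m_\ell)$ \emph{admissible} if $0<m_0\le\dots\le m_\ell$, and set
\begin{equation}\label{eq:v}
v(d,m)=\frac1{m_\ell}+\sum_{i=1}^{\ell}e_i\Big(\frac1{m_{i-1}}-\frac1{m_i}\Big)=\sum_{i=0}^\ell\frac{\Delta_i}{m_i},\qquad C(d,m)=\sum_{i=0}^\ell w_im_i.
\end{equation}
Both quantities are positive. The joint problem for a budget $p>0$ is
\begin{equation}\label{eq:joint}
V(p)=\inf\big\{v(d,m):\ d\text{ a design},\ m\text{ admissible},\ N(d)+C(d,m)\le p\big\}.
\end{equation}

By \eqref{eq:mse}, the estimator described by $(d,m)$ has MSE at most $\sigma_0^2v(d,m)$. We say that the rates are \emph{exact} if \eqref{eq:rates} holds with equality. In that case, $\sigma_0^2V(p)$ is the least MSE of any MFMC estimator whose training and sampling together cost at most $p$. Every accuracy rate with $A_j\le1$ can be exact: take $f^{(0)}=\Theta_1$ and $f^{(j)}_n=\sqrt{1-A_j(n)}\,\Theta_1+\sqrt{A_j(n)}\,\Theta_2$ with independent standard normal inputs.

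One may also \emph{prescribe the order} by allowing only lists with $j_1<\dots<j_\ell$. The results of this section hold for both versions of the problem, since their proofs only delete models and change training sizes.

A design is \emph{ordered} if $\Delta_i>0$ for $i=0,\dots,\ell$. For such a design put
\[
T_i=\sqrt{w_i\Delta_i},\qquad y_i=\sqrt{w_i/\Delta_i},\qquad S(d)=\sum_{i=0}^\ell T_i.
\]
An ordered design is \emph{reduced} if $y_{i-1}>2y_i$ and $w_{i-1}>w_i$ for $i=1,\dots,\ell$. The empty design, which is standard Monte Carlo, is reduced and has $S=1$ and $N=0$.

\begin{lemma}\label{lem:delete}
\begin{enumerate}
\item[(a)] For every design $d$ and admissible $m$ there is an ordered subdesign $d'$ with $S(d')^2\le v(d,m)C(d,m)$. The inequality is strict unless $d$ is ordered and $m$ is proportional to $(1/y_i)_i$.
\item[(b)] An ordered design that is not reduced has a reduced subdesign with strictly smaller $S$.
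\item[(c)] If $d$ is reduced, then $m=(1/y_i)_i$ is admissible and $v(d,m)=C(d,m)=S(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Deleting the $i$th model together with $m_i$ lowers $C$ by $w_im_i$ and changes $v$ by
\begin{equation}\label{eq:del}
\Delta_i\,(1/m_{i-1}-1/m_i).
\end{equation}
If $\Delta_i\le0$, the product $vC$ therefore decreases strictly. We repeat this until the design is ordered and apply the Cauchy--Schwarz inequality, with its equality case.

(b) Deleting the $i$th model keeps the design ordered and replaces $T_{i-1}+T_i$ by
\[
\sqrt{w_{i-1}(\Delta_{i-1}+\Delta_i)}<T_{i-1}+\min\Big\{\tfrac12y_{i-1}\Delta_i,\ \sqrt{w_{i-1}\Delta_i}\Big\},
\]
where we used that the square root is strictly concave and strictly subadditive. The minimum is at most $T_i=y_i\Delta_i$ if $y_{i-1}\le2y_i$ or $w_{i-1}\le w_i$. We repeat until neither occurs.

(c) This follows by substitution in \eqref{eq:v}.
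\end{proof}

Scaling $m$ leaves $vC$ unchanged, so Lemma~\ref{lem:delete} gives
\begin{equation}\label{eq:V}
V(p)=\inf\Big\{\frac{S(d)^2}{p-N(d)}:\ d\text{ ordered},\ N(d)<p\Big\}.
\end{equation}
We call a minimizer in \eqref{eq:V} \emph{optimal for $p$}. By the same lemma, the minimizers of \eqref{eq:joint} are exactly these designs with the sample sizes
\begin{equation}\label{eq:m}
m_i=\frac{p-N(d)}{S(d)\,y_i}.
\end{equation}

\begin{lemma}\label{lem:limit}
Every sequence of ordered designs with bounded $N$ has a subsequence $(d_t)$ for which there is an ordered design $d$ with $S(d)=\lim S(d_t)$ and $N(d)\le\lim N(d_t)$.
\end{lemma}
\begin{proof}
Choose a subsequence with a common list and convergent training sizes. By Assumption~\ref{as}, the limit is a design with $\Delta_0>0$ and all $\Delta_i\ge0$, and $\sum_i\sqrt{w_i\Delta_i}=\lim S(d_t)$. Deleting a model with $\Delta_i=0$ does not change this sum.
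\end{proof}

For $\tau\ge0$, we call a design \emph{$\tau$-optimal} if it minimizes
\[
F_\tau(d)=S(d)^2+\tau N(d)
\]
among ordered designs. Such a design is reduced, by Lemma~\ref{lem:delete}(b). A design that is optimal for $p$ is $V(p)$-optimal, because \eqref{eq:V} gives $F_{V(p)}\ge pV(p)$ on all ordered designs, with equality at that design. The case $\tau=0$ corresponds to an infinite budget. We set
\[
\bar S=\inf\{S(d):d\text{ ordered}\},\qquad \bar N=\inf\{N(d):d\text{ ordered},\ S(d)=\bar S\},
\]
with $\bar N=\infty$ if the infimum $\bar S$ is not attained. Neither number depends on $p$, and \eqref{eq:V} shows that $pV(p)\to\bar S^2$ as $p\to\infty$.

\subsection{Existence, uniqueness and boundedness of the joint optimum}

One part of the main theorem concerns individual training sizes. For that part we ask that evaluation costs grow at least linearly:
\begin{equation}\label{eq:lin}
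n\,W_j(n')\ge n'\,W_j(n)\qquad\text{for all }n<n'\text{ in }D_j.
\end{equation}
The function $S$ is not submodular in the training sizes in general. The next two lemmas show that under \eqref{eq:lin} the submodular inequality nevertheless holds between optimal designs.

\begin{lemma}\label{lem:eff}
Let $d$ be $\tau$-optimal for some $\tau\ge0$, and let type $j_i$ satisfy \eqref{eq:lin}. If $n'>n_i$ lies in $D_{j_i}$, then $e'=A_{j_i}(n')$ and $w'=W_{j_i}(n')$ satisfy
\[
\frac{w'}{e_{i+1}-e'}\ge\frac{w_i}{e_{i+1}-e_i}.
\]
\end{lemma}
\begin{proof}
Put $x=e_i-e'\ge0$ and suppose that $w'<w_i(1+x/\Delta_i)$. Then $n'\le n_i(1+x/\Delta_i)$ by \eqref{eq:lin}. Take $m=(1/y_h)_h$, so that $v=C=S:=S(d)$, and consider
\[
\Phi(z)=\big(S-z(y_{i-1}-y_i)\big)\big(S+zy_i\big)+\tau\big(N(d)+zn_i/\Delta_i\big).
\]
This quadratic is concave because $d$ is reduced, and $\Phi(0)=F_\tau(d)$. By Lemma~\ref{lem:delete}(a), every design with admissible sample sizes satisfies
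\begin{equation}\label{eq:floor}
vC+\tau N\ge\Phi(0).
\end{equation}
By \eqref{eq:del} and $w_im_i=\Delta_iy_i$, deleting the $i$th model gives $vC+\tau N=\Phi(-\Delta_i)$. Hence $\Phi(-\Delta_i)\ge\Phi(0)$, and concavity implies $\Phi(x)\le\Phi(0)$.

Now keep all models and $m$, and replace $n_i$ by $n'$. This gives $v=S-x(y_{i-1}-y_i)$, which is positive, and $C=S+(w'-w_i)/y_i<S+xy_i$. The training cost is at most $N(d)+xn_i/\Delta_i$. Thus $vC+\tau N<\Phi(x)\le\Phi(0)$, contradicting \eqref{eq:floor}.
\end{proof}

For two ordered designs with the same list, let $d\wedge d'$ and $d\vee d'$ have the componentwise smaller and larger training sizes, respectively. Both are ordered, because their values $e_i$ are the maxima and the minima of two strictly increasing sequences.

\begin{lemma}\label{lem:lattice}
Let $d$ be $\tau$-optimal and $d'$ be $\tau'$-optimal, with $\tau,\tau'\ge0$. Suppose that they have the same list and that its types satisfy \eqref{eq:lin}. Then $S(d\wedge d')+S(d\vee d')\le S(d)+S(d')$.
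\end{lemma}
\begin{proof}
We prove the inequality for each term $T_i$. It is an equality for $i\in\{0,\ell\}$, and also when the pairs $(n_i,n_{i+1})$ and $(n_i',n_{i+1}')$ are comparable. Otherwise we may assume by symmetry that $n_i<n_i'$ and $n_{i+1}>n_{i+1}'$, so that $e_i'\le e_i<e_{i+1}\le e_{i+1}'$. With $g(t)=\sqrt{w_i(t-e_i)}$ and $h(t)=\sqrt{w_i'(t-e_i')}$, the claim is
\[
g(e_{i+1}')+h(e_{i+1})\le g(e_{i+1})+h(e_{i+1}').
\]
The squared ratio of the derivative of $h$ to that of $g$ is $w_i'(t-e_i)/\big(w_i(t-e_i')\big)$. It is nondecreasing for $t>e_i$, and it is at least $1$ at $t=e_{i+1}$ by Lemma~\ref{lem:eff}. Hence $h-g$ is nondecreasing on $[e_{i+1},e_{i+1}']$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(i)] For every $p>0$ an optimal design exists. The sample sizes of every optimal design satisfy $m_i>2m_{i-1}$ for $i=1,\dots,\ell$.
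\item[(ii)] Fix $p$, the functions $A_j$ and the functions $r_{c,j}$. For Lebesgue-almost every $(c_{c,1},\dots,c_{c,k})\in(0,\infty)^k$, all optimal designs use the same set of types, and two optimal designs with the same list are equal. In particular, if the order is prescribed, then \eqref{eq:joint} has exactly one minimizer.
\item[(iii)] For each $p$ let $d_p$ be any optimal design. Then $N(d_p)$ is nondecreasing in $p$ and
\[
\sup_{p>0}N(d_p)=\lim_{p\to\infty}N(d_p)=\bar N.
\]
Thus training is bounded independently of the budget if and only if $\bar S$ is attained. This is the case whenever all sets $\{n\in D_j:W_j(n)<1\}$ are bounded.
\item[(iv)] Let $\bar d$ be an ordered design with $S(\bar d)=\bar S$ whose types satisfy \eqref{eq:lin}, and let $\bar n_i$ be its training sizes. Every design that has the same list and is optimal for some budget satisfies $n_i\le\bar n_i$ for all $i$.
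\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:limit} to a minimizing sequence in \eqref{eq:V}, and let $N_*\le p$ be the limit of the training costs. The resulting design satisfies $0<S(d)^2=V(p)(p-N_*)$ and $N(d)\le N_*$. Hence $V(p)>0$, $N(d)<p$, and $d$ is optimal. Optimal designs are reduced, so \eqref{eq:m} gives $m_i>2m_{i-1}$.

(ii) Put $b_j=\sqrt{c_{c,j}}$. The set of ordered designs with $N(d)<p$ does not depend on $b$. For each of them, $g_d(b)=S(d)/\sqrt{p-N(d)}$ is affine in $b$, and
\[
b_j\frac{\partial g_d}{\partial b_j}=
\begin{cases}T_i/\sqrt{p-N(d)}&\text{if }j=j_i,\\ 0&\text{if $j$ is not in the list.}\end{cases}
\]
The function $\sqrt{V(p)}=\inf_dg_d$ is finite and concave in $b$ on $(0,\infty)^k$, so it is differentiable almost everywhere \cite[Theorem 25.5]{Ro70}. The exceptional set is also a null set in the variables $c_{c,j}$.

Fix a point of differentiability, and let $d$ and $d'$ be optimal there. Both $g_d$ and $g_{d'}$ touch $\sqrt{V(p)}$ from above at that point, so their gradients agree. In particular, $d$ and $d'$ use the same types. Suppose that their lists are equal. After exchanging them if necessary,
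\[
\lambda=\sqrt{(p-N(d'))/(p-N(d))}\ge1.
\]
Equality of the gradients gives $T_i'=\lambda T_i$ for $i\ge1$. Since $S(d')=\lambda S(d)$, this holds for $i=0$ as well.

We claim that, for $1\le i\le\ell$,
\begin{equation}\label{eq:mono}
e_i'\ge e_i\quad\Longrightarrow\quad n_i'\le n_i.
\end{equation}
Otherwise $n_i'>n_i$ and $e_i'=e_i$. Replacing $n_i'$ by $n_i$ in $d'$ would then lower $N$ without raising $S$, contrary to optimality.

Next we show by induction that $\Delta_i'\ge\Delta_i$ for all $i$. We have $\Delta_0'=\lambda^2\Delta_0\ge\Delta_0$. If the inequality holds for all indices below $i$, then $e_i'\ge e_i$. So $w_i'\le w_i$ by \eqref{eq:mono}, and $\Delta_i'=\lambda^2T_i^2/w_i'\ge\Delta_i$. Since $\sum_i\Delta_i'=\sum_i\Delta_i=1$, all these inequalities are equalities. Thus $e_i'=e_i$ for all $i$. Now \eqref{eq:mono}, applied also with $d$ and $d'$ exchanged, gives $d=d'$.

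(iii) Let $d$ be $\tau$-optimal and $d'$ be $\tau'$-optimal, with $\tau>\tau'\ge0$. Adding $F_\tau(d)\le F_\tau(d')$ and $F_{\tau'}(d')\le F_{\tau'}(d)$ gives $N(d)\le N(d')$. By (i) and \eqref{eq:V}, $V$ is positive and strictly decreasing. Hence $N(d_p)$ is nondecreasing, and the choice $\tau'=0$ shows that $N(d_p)\le\bar N$.

For every ordered $d$ we have $S(d_p)^2\le S(d)^2+V(p)N(d)$, and $V(p)\le1/p$. Therefore $S(d_p)\to\bar S$. If $\lim N(d_p)$ is finite, Lemma~\ref{lem:limit} yields an ordered design with $S=\bar S$ and $N\le\lim N(d_p)$. So $\bar N\le\lim N(d_p)$ in every case.

Finally, by Lemma~\ref{lem:delete}(b), $\bar S$ is approached by reduced designs, and all their low-fidelity models have $w_i<1$. If the sets in the statement are bounded, these designs have bounded $N$. Lemma~\ref{lem:limit} then shows that $\bar S$ is attained.

(iv) Let $d$ be such a design. Lemma~\ref{lem:lattice} and $S(d\vee\bar d)\ge S(\bar d)$ give $S(d\wedge\bar d)\le S(d)$. If $n_i>\bar n_i$ for some $i$, then also $N(d\wedge\bar d)<N(d)$, contradicting the optimality of $d$.
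\end{proof}

\begin{rmk}
By \eqref{eq:grow}, the sufficient condition in (iii) holds under the boundedness hypotheses of \cite{FPNJB}. It also holds for $W_j(n)=c_{c,j}n^\beta$ with any $\beta>0$. For $\beta<1$, which is the case of the support vector and neural network models in \cite{FPNJB}, the convexity condition was checked there numerically on a finite range of budgets.
\end{rmk}

\begin{rmk}
The null set in (ii) cannot be omitted, even under the hypotheses of \cite{FPNJB}. Take $k=1$, $p=2$, $D_1=[1,\infty)$, $A_1(n)=1/(4n)$ and $W_1(n)=cn$. The minimum of $S^2/(2-n)$ over $1\le n<2$ is continuous in $c>0$, because its square root is concave in $\sqrt c$. It is below $1/2$ for small $c$ and at least $1$ for $c=1$. For some $c$ it therefore ties with the value $1/2$ of the empty design.
\end{rmk}

\subsection{The joint optimum with algebraic accuracy and cost rates}

For the following class of algebraic rates, ties within a list never occur. Moreover, as long as the list stays optimal, a larger budget never asks for a smaller training set.

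\begin{proposition}\label{prop:alg}
Fix a list whose $i$th type has rates proportional to $n^{-\alpha_i}$ and $n^{\beta_i}$, with $\alpha_i>0$ and $\beta_i\ge1$, on $D_{j_i}=\{n>0:A_{j_i}(n)\le1\}$. Put $\gamma_i=\beta_i/\alpha_i$ and assume that
\begin{equation}\label{eq:exp}
\alpha_i\gamma_{i-1}\le\min\{\beta_i,\ \alpha_i+2\},\qquad i=2,\dots,\ell.
\end{equation}
Let $d$ and $d'$ have this list and be optimal for budgets $p\le p'$, respectively. Then, for all values of the rate constants, $n_i\le n_i'$ for all $i$. In particular, $d=d'$ if $p=p'$.
\end{proposition}
\begin{proof}
Put $\gamma_0=0$, so that \eqref{eq:exp} also holds for $i=1$. For $1\le i\le\ell$ let $z_i=e_{i+1}/e_i-1$, and write $w_i=B_ie_i^{-\gamma_i}$, where $B_i$ is a constant of the type. Letting $n'\downarrow n_i$ in Lemma~\ref{lem:eff} gives $\beta_i\ge\alpha_ie_i/\Delta_i$, that is,
\begin{equation}\label{eq:z}
z_i\ge1/\gamma_i.
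\end{equation}
The sizes of an ordered design are interior points of their domains, so the gradient of $F_{V(p)}$ vanishes at $d$. With $\theta=V(p)/S(d)$, this reads
\[
\alpha_ie_iy_{i-1}=\beta_iT_i+\alpha_ie_iy_i+\theta n_i.
\]
Multiplying by $e_i^{(\gamma_{i-1}-1)/2}/\alpha_i$, we obtain
\begin{equation}\label{eq:stat}
P_i=\sqrt{w_ie_i^{\gamma_{i-1}}}\,\Big(\gamma_i\sqrt{z_i}+\frac1{\sqrt{z_i}}\Big)+\frac{\theta}{\alpha_i}\,n_ie_i^{(\gamma_{i-1}-1)/2},
\end{equation}
where $P_1=1$ and $P_i=\big(B_{i-1}(1+z_{i-1})^{1+\gamma_{i-1}}/z_{i-1}\big)^{1/2}$ for $i\ge2$. On the range \eqref{eq:z}, $P_i$ is increasing in $z_{i-1}$, and the bracket in \eqref{eq:stat} is strictly increasing in $z_i$. By \eqref{eq:exp}, both $w_ie_i^{\gamma_{i-1}}$ and $n_ie_i^{(\gamma_{i-1}-1)/2}$ are nondecreasing in $n_i$. The same relations hold for $d'$ with $\theta'=V(p')/S(d')$.

We claim that $\theta'\ge\theta$ implies $n_i'\le n_i$ for all $i$. If not, the minimum of $e_i'/e_i$ over $1\le i\le\ell+1$ is below $1$. Let $i$ be the last index that attains it. Then $i\le\ell$, $n_i'>n_i$ and $z_i'>z_i$, and $z_{i-1}'\le z_{i-1}$ if $i\ge2$. Passing from $d$ to $d'$ thus strictly increases the right side of \eqref{eq:stat} and does not increase the left side, which is impossible.

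The claim did not use $p\le p'$, so it also holds with $d$ and $d'$ exchanged. The two vectors of training sizes are therefore comparable. If $p<p'$, then $N(d)\le N(d')$ by Theorem~\ref{thm:main}(iii), and $n_i\le n_i'$ follows. If $p=p'$, we may assume $\theta'\ge\theta$, so that $S(d')\le S(d)$. Since the objective values agree, $N(d')\ge N(d)$. Together with the claim, this gives $d=d'$.
\end{proof}

Condition \eqref{eq:exp} is empty for a single low-fidelity model. For types with common exponents it reads $\beta\le\alpha+2$.

\subsection{Computing nearly optimal designs}

We give two methods. The first replaces $S$ by the simpler quantity
\[
U(d)=\sum_{i=0}^\ell\sqrt{w_ie_{i+1}},
\]
which is defined for all designs, ordered or not. It loses at most a factor $2$, whatever the number of models.

\begin{proposition}\label{prop:two}
Every design $d$ has a reduced subdesign $d'$ with $S(d')\le U(d)$, and every reduced design satisfies $U^2\le2S^2$. Consequently,
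\[
V(p)\le\inf_{d:\,N(d)<p}\frac{U(d)^2}{p-N(d)}\le2V(p).
\]
Suppose in addition that $D_j=[1,\infty)$ and that $\log A_j$ and $\log W_j$ are convex in $\log n$, as they are for all algebraic rates. Then, for each list with $1\le\ell<p$, the logarithm of $U^2/(p-N)$ is strictly convex in $(\log n_i)_i$ and has exactly one minimizer.
\end{proposition}
\begin{proof}
If $e_i\ge e_{i+1}$, deleting the $i$th model replaces $\sqrt{w_{i-1}e_i}+\sqrt{w_ie_{i+1}}$ by the smaller number $\sqrt{w_{i-1}e_{i+1}}$. Repeating this, we reach an ordered design, for which $S\le U$. Then we apply Lemma~\ref{lem:delete}(b).

If $d$ is reduced, Lemma~\ref{lem:delete}(c) and $y_i<y_{i-1}/2$ give
\[
S=y_\ell+\sum_{i=1}^\ell e_i(y_{i-1}-y_i)\ge\frac12\sum_{i=0}^\ell e_{i+1}y_i.
\]
By the Cauchy--Schwarz inequality, $U^2\le(\sum_ie_{i+1}y_i)(\sum_iw_i/y_i)\le2S^2$. The two bounds in terms of $V(p)$ follow from \eqref{eq:V}.

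In the variables $\log n_i$, the function $U$ is a sum of log-convex functions and hence log-convex. The function $N$ is strictly convex, and so is $-\log(p-N)$. On the compact set where all $n_i\ge1$ and $N\le p$, the function $U$ is continuous and positive. The objective therefore tends to infinity as $N\uparrow p$, and its minimum is attained.
\end{proof}

The second method reaches any prescribed accuracy under Assumption~\ref{as} alone. We count real arithmetic operations, including square roots and rounding, and evaluations of $A_j$, $W_j$ and $\nu_j(t)=\min\{n\in D_j:A_j(n)\le t\}$. An evaluation of $\nu_j$ may report that this set is empty.

\begin{proposition}\label{prop:scheme}
Let $0<\eps\le1$, and put
\[
\omega=\min\Big\{1,\min_jW_j(\min D_j)\Big\},\qquad L=\Big\lceil\log_{1+\eps}\frac{k+1}{\eps^2\omega}\Big\rceil.
\]
One can compute a set of $O(kL)$ reduced designs that contains, for every $p>0$, a design with $N<p$ and $S^2/(p-N)\le(1+\eps)^5V(p)$. This takes $O(k^3L^3)$ operations if the order is prescribed, and $O(2^kk^3L^3)$ operations otherwise.
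\end{proposition}
\begin{proof}
We first restrict the training sizes to a grid. Let $d$ be optimal for $p$, and put $S=S(d)$ and $m=(1/y_i)_i$. Comparison with the empty design gives $S\le1$. Also, every ordered design satisfies $S^2\ge\sum_iw_i\Delta_i\ge\omega$.

Let $t_i$ be the smallest of the numbers $(1+\eps)^{-h}$, $h=0,\dots,L$, that is at least $e_i$. Then $t_i\le(1+\eps)e_i+\eta$ with $\eta=\eps^2\omega/(k+1)$. Let $\tilde d$ have the list of $d$ and the sizes $\nu_{j_i}(t_i)\le n_i$, and put $\tilde m_i=\max\{m_i,\eps S/(k+1)\}$. The evaluation costs in $\tilde d$ are at most $w_i\le1$, so $C(\tilde d,\tilde m)\le(1+\eps)S$. The two expressions for $v$ in \eqref{eq:v} give, in turn,
\[
v(\tilde d,\tilde m)\le(1+\eps)v(d,\tilde m)+\frac{\eta}{\tilde m_0}\le(1+\eps)S+\frac{\eps\omega}{S}\le(1+\eps)^2S.
\]
By Lemma~\ref{lem:delete}(a), $\tilde d$ has an ordered subdesign $\hat d$ with $\omega\le S(\hat d)^2\le(1+\eps)^3S^2\le8$ and $N(\hat d)\le N(d)$.

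Next we search the grid. Form a graph whose vertices are the models $(j,\nu_j((1+\eps)^{-h}))$, $0\le h\le L$, that exist and have $A_j<1$. Add a source with $(e,w)=(0,1)$ and a sink with $e=1$. From a vertex with data $(e,w)$ draw an arc of length $\sqrt{w(e'-e)}$ to every vertex with $e'>e$. If the order is prescribed, keep an arc between two low-fidelity models only if it increases $j$. The graph is acyclic and has $O(k^2L^2)$ arcs. The ordered designs on the grid are the paths from source to sink that use each type at most once, and $S$ is the length of the path.

For each $s\in\{2,1,\frac12,\dots\}$ with $s\ge\sqrt\omega/2$, round the arc lengths up to multiples of $\eps s/(k+1)$. There are $O(k/\eps)$ possible rounded path lengths up to $3s$. For each of them and each vertex, dynamic programming in the order of increasing $e$ finds a path from the source with least training cost. If the order is free, the state also records the set of types used. For each $s$ and each rounded length, we output a cheapest path to the sink, reduced by Lemma~\ref{lem:delete}(b). There are $O(\log(2/\omega))=O(\eps L)$ values of $s$, which gives the stated counts. No step depends on $p$.

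One of the values $s$ satisfies $s\le S(\hat d)\le2s$. For it, the rounded length of $\hat d$ is at most $S(\hat d)+\eps s\le\min\{3s,(1+\eps)S(\hat d)\}$. The design $d^*$ output for that length has $N(d^*)\le N(d)$ and $S(d^*)^2\le(1+\eps)^5S(d)^2$.
\end{proof}

\section{Comparison with sequential training and discussion}\label{sec:compare}

In this section the rates are exact. The sequential estimator is feasible in \eqref{eq:joint}, so its MSE is at least $\sigma_0^2V(p)$. We now show that the gap can be large. Let
\[
R=\bar S^{-2}=\lim_{p\to\infty}\frac1{pV(p)}
\]
be the optimal speedup for large budgets, and let $R_1$ be the same quantity when at most one low-fidelity model may be used.

\subsection{An accuracy limit of sequential training}

The rule \eqref{eq:seq} charges each model as if it were the last of the hierarchy, which is the one that is sampled most often. A model is therefore never trained beyond the point where its own error and cost balance, even if a cheaper model later takes over most of its samples.

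\begin{lemma}\label{lem:seq}
Let $D_j=[1,\infty)$. Suppose that for each $j$ there is an $n_j^\sharp\ge1$ such that $A_j+W_j$ is nondecreasing on $[n_j^\sharp,\infty)$ and $W_j(n_j^\sharp)\le1$. Train the types by \eqref{eq:seq}, in any order and with any budget for which the rule is defined. Then every MFMC estimator formed from any of the resulting models has speedup at most $1/\min_jA_j(n_j^\sharp)$.
\end{lemma}
\begin{proof}
Suppose that the previous model has cost $w\le1$, as it does in the first step. Then $wA_j+W_j=(A_j+W_j)-(1-w)A_j$ is nondecreasing on $[n_j^\sharp,\infty)$, so \eqref{eq:seq} is strictly increasing beyond $n_j^\sharp$. The chosen size is thus at most $n_j^\sharp$, and the new model again has cost at most $1$. By induction, all models satisfy $1-\rho^2\ge\eta:=\min_jA_j(n_j^\sharp)$. Since $\eta\le1$, formula \eqref{eq:mse} gives $\mathrm{MSE}\ge\sigma_0^2\eta/m_0\ge\sigma_0^2\eta/p$.
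\end{proof}

\subsection{Joint training can square the speedup}

\begin{theorem}\label{thm:square}
\begin{enumerate}
\item[(i)] For any number of types and any rates satisfying Assumption~\ref{as}, $R\le2R_1^2$.
\item[(ii)] Let $M\ge2$ be an integer and $Q=2^M$. There are two types with algebraic rates that satisfy the hypotheses of \cite[Propositions 1--4]{FPNJB} and have
\[
R_1\le Q,\qquad R\ge Q^2/16.
\]
For every $p\ge Q+8$, joint training has speedup at least $Q^2/32$, whereas sequential training, in either order, has speedup at most $Q\log_2Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $s=R_1^{-1/2}\le1$, and let $d$ be reduced. The design consisting of its $i$th model alone has $S\le\sqrt{e_i}+\sqrt{w_i}$. Hence $\sqrt{e_i}+\sqrt{w_i}\ge s$ for $1\le i\le\ell$, and this also holds for $i=0$. Put $x_i=\min\{\sqrt{e_i},s\}$. Then $x_0=0$, $x_{\ell+1}=s$ and $\sqrt{w_i}\ge s-x_i\ge0$, so
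\[
U(d)\ge\sum_{i=0}^\ell(s-x_i)x_{i+1}\ge\sum_{i=0}^\ell s(x_{i+1}-x_i)=s^2.
\]
Proposition~\ref{prop:two} gives $S(d)^2\ge s^4/2$. Taking the infimum over reduced designs proves (i).

(ii) On $[1,\infty)$ let
\[
A_1(n)=n^{-M},\qquad W_1(n)=\frac n{2Q},\qquad A_2(n)=\frac1n,\qquad W_2(n)=\frac{n^M}{Q^{M+1}}.
\]
For every $w>0$, the expressions $wA_j+W_j$ have a positive second derivative and a stationary point on $(0,\infty)$, as required in \cite{FPNJB}.

Both rates of type 1 equal $1/Q$ at $n=2$, and both rates of type 2 equal $1/Q$ at $n=Q$. So every model has $\max\{e,w\}\ge1/Q$. An ordered design with a single model therefore has $S^2\ge e+w(1-e)\ge1/Q$, which gives $R_1\le Q$.

The design with $n_1=4$ and $n_2=Q/2$ has $e_1=w_2=Q^{-2}$ and $w_1=e_2=2/Q$. It is ordered, with $S\le U=4/Q$ and $N=4+Q/2$. This gives $R\ge Q^2/16$, and $V(p)\le32/(Q^2p)$ for $p\ge Q+8$.

For sequential training, differentiation shows that Lemma~\ref{lem:seq} applies with $n_1^\sharp=2M^{1/(M+1)}\le4$ and $n_2^\sharp=Q$. Here $A_1(n_1^\sharp)\ge1/(MQ)$ and $A_2(n_2^\sharp)=1/Q$, so the speedup is at most $MQ$.
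\end{proof}

\subsection{Hierarchies with common algebraic rates}

The exponents in Theorem~\ref{thm:square}(ii) grow with the speedup. An unbounded gap also appears with fixed exponents, as the low-fidelity models become cheap relative to the high-fidelity model.

\begin{proposition}\label{prop:exponent}
Let all $k$ types have $A_j(n)=n^{-\alpha}$ and $W_j(n)=cn^\beta$ on $[1,\infty)$, with $\alpha>0$, $\beta\ge1$ and $0<c<1$. Put $\gamma=\beta/\alpha$, $G_\ell=\sum_{h=1}^\ell\gamma^{-h}$ and $\vartheta_\ell=G_\ell/(1+G_\ell)$. Then
\[
(k+1)^{-2}c^{-\vartheta_k}\le R\le2c^{-\vartheta_k}.
\]
For all sufficiently small $c$, the speedup of sequential training is at most $(\gamma c)^{-\vartheta_1}$, for every $k$.
\end{proposition}
\begin{proof}
Every design has $w_i=ce_i^{-\gamma}$ for $i\ge1$. Use all $k$ types, with $e_i=c^{G_{k+1-i}/(1+G_k)}$. Since $\gamma G_h=1+G_{h-1}$, we get $w_ie_{i+1}=c^{\vartheta_k}$ for $i=0,\dots,k$. Hence $\bar S\le U=(k+1)c^{\vartheta_k/2}$.

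Conversely, every design satisfies $\prod_{i=0}^\ell(w_ie_{i+1})^{\gamma^{-i}}=c^{G_\ell}$, and the exponents $\gamma^{-i}$ sum to $1+G_\ell$. So some $w_ie_{i+1}$ is at least $c^{\vartheta_\ell}\ge c^{\vartheta_k}$. For reduced designs, Proposition~\ref{prop:two} gives $2S^2\ge U^2\ge c^{\vartheta_k}$.

For small $c$, Lemma~\ref{lem:seq} applies with $n_j^\sharp=(\gamma c)^{-1/(\alpha+\beta)}$, where $A_j(n_j^\sharp)=\gamma W_j(n_j^\sharp)=(\gamma c)^{\vartheta_1}$.
\end{proof}

Thus each additional jointly trained model improves the exponent of the speedup, while sequential training never exceeds the bi-fidelity exponent $\vartheta_1$. As an illustration, take the exponents $\alpha=0.8617$ and $\beta=1.1480$ fitted in \cite{FPNJB} to a sparse-grid model of plasma micro-turbulence. They give $\vartheta_1\approx0.43$, $\vartheta_2\approx0.57$ and $\vartheta_3\approx0.63$, with limit $\alpha/\beta\approx0.75$.

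\section{Conclusions}\label{sec:concl}

The principle of \cite{FPNJB,Pe19}, that a bounded amount of training suffices at every budget, holds for the exact joint optimum and does not rest on convexity. The optimal training effort increases to the least effort that minimizes the error constant $S$. The joint optimum is generically unique for a prescribed order and can be approximated for all budgets by a single computation. Its speedup can be nearly the square of that of sequential training, because cheap models further down the hierarchy make it worthwhile to train the first model more.

As in the earlier analyses, the rates and the control variate coefficients are taken as known, the sample sizes are real numbers, and optimality refers to MFMC estimators. Charging the estimation of the rates to the same budget is not addressed here.

\end{document}
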